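# Rigidity and an exponential sample size bound for path models with multivariate constructs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a reflexive path model with two univariate constructs, Cook and Forzani showed that one known zero error covariance per block, between indicators with nonzero loadings, identifies the absolute construct correlation. We study how far this extends to two normal $d$-dimensional constructs with nonsingular cross-covariance, each having $d+m$ indicators and unrestricted loadings. The canonical correlations between the constructs are generically identified exactly when each block's graph of free error covariances is independent in the rigidity matroid of dimension $m-1$.

Our main result is that identification may then be of no statistical use. For every $m\ge3$ we construct a graph of treewidth at most $m$ that identifies the correlations at all loadings in general position. Yet, with Gaussian loadings and probability $1-O(e^{-cd})$, every estimator needs more than $1.2^d$ observations to estimate the leading correlation with mean absolute error $0.03$, uniformly over well-conditioned models. For such loadings the exponential order is the worst possible at fixed $m$. Treewidth below $m$ gives a polynomial sample size with high probability.

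## 1. Introduction

The debate between partial least squares (PLS) and structural equation modeling (SEM) is in part a disagreement about what to estimate. Cook and Forzani (2020) made this precise for univariate constructs $\xi$ and $\eta$ with indicator vectors $X$ and $Y$. The PLS target, $|\mathrm{cor}\{E(\xi\mid X),E(\eta\mid Y)\}|$, is identified with no restriction on the errors within a block. The SEM target, $|\mathrm{cor}(\xi,\eta)|$, is not. Their Proposition 4.1 shows that the repair is cheap. In each block it is enough to know that two indicators with nonzero loadings have uncorrelated errors, and it does not matter which two.

They expected their broad conclusions to apply in more complicated settings. We examine the setting in which $\xi$ and $\eta$ are vectors. It arises when a concept has several facets, or when several constructs share a battery of items with free cross-loadings (Tucker, 1958; Asparouhov and Muthén, 2009). Which zeros identify the association between the constructs, and how many observations are then needed to estimate it?

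With $d$-dimensional constructs and $d+m$ indicators per block, the first question turns out to be a question about frameworks of bars and joints in $\mathbb R^{m-1}$. The mechanical picture also suggests an answer to the second. A framework can contain a long chain of levers, and such a chain multiplies small errors.

We construct a lever whose logarithmic gain, for Gaussian loadings, has mean exactly $2\log2-1>0$. A chain of these levers gives an identified model that requires exponentially many observations. For $m=3$, each error in this model may be correlated with at most five others. The covariance matrices are well conditioned, the loadings may be revealed to the analyst, and the PLS target can be estimated from polynomially many observations.

### 1.1. Earlier work

Identification with correlated errors has been characterized for one factor (Stanghellini, 1997; Vicard, 2000) and for indicators that each load on a single factor (Reilly, 1995). For more general structures there are sufficient conditions, such as those of Grzebyk, Wild and Chouanière (2004) and Sturma and Drton (2025). We know of no earlier exact criterion for the model considered here.

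The linear algebra behind our criterion is known. Alfakih (2007) represented the stresses of a framework by Gale matrices, and Brakensiek et al. (2024) proved that generic rigidity is dual to the matroid of symmetric products of generic vectors. Gross and Sullivant (2018) used rigidity to study the existence of maximum likelihood estimators in Gaussian graphical models, a problem in which treewidth had appeared earlier (Buhl, 1993). Section 3 brings these ideas to path analysis. Our main contribution is the quantitative theory in Sections 4–6.

It is also known that an identified parameter can be unstable. Schulman and Srivastava (2016) constructed badly conditioned discrete causal models, and Cox (2022) studied weak identification in models with one or two factors. Those results concern special parameter values. For random parameters, Sankararaman, Louis and Goyal (2019) obtained polynomial condition numbers in a class of linear structural equation models. In our example only the pattern of zeros is chosen, and the bound holds for nearly all loading spaces. The nearest analogue we know is the exponential condition number of random triangular matrices (Viswanath and Trefethen, 1998).

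### 1.2. Outline

Section 2 gives the model and Section 3 the identification criterion. In Section 4 we show that one angle determines the minimax sample size up to polynomial factors. The lower bound is in Section 5 and the upper bounds are in Section 6. Section 7 discusses the implications. Graph terminology is in Appendix A and all proofs are in Appendix B.

Throughout, $c$ and $C$ are positive absolute constants whose values may change. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

## 2. A reflexive path model with multivariate constructs

Let $\xi,\eta\in\mathbb R^d$, $X\in\mathbb R^p$ and $Y\in\mathbb R^r$, with $p,r>d$. The model is
$$
X=B\xi+\epsilon_X,\qquad Y=A\eta+\epsilon_Y. \tag{2.1}
$$
The vectors $(\xi,\eta)$, $\epsilon_X$ and $\epsilon_Y$ are independent and normal, with mean zero and positive definite covariance matrices. The loading matrices $B$ and $A$ have rank $d$ and are otherwise free. The matrix $\Sigma_{\xi\eta}=\mathrm{cov}(\xi,\eta)$ is nonsingular. Writing $\Sigma_{X|\xi}$ and $\Sigma_{Y|\eta}$ for the error covariance matrices, we have
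$$
\Sigma_X=B\Sigma_\xi B^T+\Sigma_{X|\xi},\qquad
\Sigma_Y=A\Sigma_\eta A^T+\Sigma_{Y|\eta},\qquad
\Sigma_{XY}=B\Sigma_{\xi\eta}A^T. \tag{2.2}
$$

Each construct is defined only up to a nonsingular linear map. We therefore measure their association by the canonical correlations $\rho_1\ge\dots\ge\rho_d$, which are the singular values of $\Sigma_\xi^{-1/2}\Sigma_{\xi\eta}\Sigma_\eta^{-1/2}$. For $d=1$ this is the SEM target. The counterparts of the PLS target are the canonical correlations $\tilde\rho_i$ between $E(\xi\mid X)$ and $E(\eta\mid Y)$. They coincide with the $d$ nonzero canonical correlations between $X$ and $Y$.

The *error graph* $G$ of $X$ has vertices $1,\dots,p$. Two vertices are adjacent when their error covariance is free, and nonadjacent when it is known to be zero. Thus $\Sigma_{X|\xi}$ lies in the space $\mathcal S(G)$ of symmetric matrices supported on the diagonal and the edges of $G$. The error graph of $Y$ is denoted by $H$.

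Put $m=p-d$. Let $K$ be a $p\times m$ matrix whose columns span the orthogonal complement of $\mathrm{span}(B)$, and denote its rows by $k_1,\dots,k_p\in\mathbb R^m$. The changes in $\Sigma_X$ that can be produced by changing $\Sigma_\xi$ lie in the space
$$
\mathcal V(B)=\{BMB^T:M=M^T\}=\{W:W=W^T,\ WK=0\}. \tag{2.3}
$$
We say that $B$ is in *general position* if every $d$ of its rows are linearly independent. For $d=1$ this means that no loading is zero.

## 3. Identification

A quantity is *identified* at a parameter value if it takes the same value at every parameter giving the same law of $(X,Y)$.

Place the vertices of $G$ at points $q_1,\dots,q_p\in\mathbb R^D$. A *stress* is an assignment of weights $\omega_{ij}=\omega_{ji}$ to the edges such that
$$
\sum_{j\text{ adjacent to }i}\omega_{ij}(q_j-q_i)=0\qquad\text{for every } i. \tag{3.1}
$$
The graph is *independent in dimension* $D$ if, for almost every placement, its only stress is zero. This is independence in the generic rigidity matroid.

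**Proposition 3.1.** *Assume model (2.1).*

*(a) The vector $(\rho_1,\dots,\rho_d)$ is identified at a given parameter value if and only if*
$$
\mathcal S(G)\cap\mathcal V(B)=\{0\} \tag{3.2}
$$
*and likewise $\mathcal S(H)\cap\mathcal V(A)=\{0\}$. If either condition fails then, for almost every covariance matrix of $(\xi,\eta)$, none of the $\rho_i$ is identified.*

*(b) If $G$ is independent in dimension $m-1$, then (3.2) holds for almost every $B$. Otherwise it holds for no $B$.*

For $m=1$ the criterion requires uncorrelated errors, and for $m=2$ it requires $G$ to be a forest. For $m=3$, by Laman's (1970) theorem, it requires that every set of $v\ge2$ indicators contain at most $2v-3$ edges. In the other direction, any rule that decides generic identification for a given $m$ also decides generic independence in dimension $m-1$.

**Corollary 3.1.** *Let $B$ be in general position.*

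*(a) Condition (3.2) holds if every nonempty subgraph of $G$ has a vertex of degree less than $m$.*

*(b) The smallest number of known zeros that can give (3.2) is $d(d+1)/2$.*

*(c) Every placement of $z$ known zeros gives (3.2) if and only if $z>\binom p2-\binom{m+1}2$.*

For $d=1$, parts (b) and (c) both give a single zero, as in Cook and Forzani's result. For larger $d$ the positions matter. Take $d=4$ and $p=8$, with nine zeros between $\{1,2,3\}$ and $\{4,5,6\}$ and a tenth between $7$ and $8$. This meets the count in (b). But $G$ is the well-known "double banana" graph, which is not independent in dimension three.

## 4. Sample size

From now on $r=p$ and $H=G$. We normalize the constructs so that $B$ and $A$ have orthonormal columns.

Let $\mathcal P$ be the class of models (2.1) with this error graph and normalization that satisfy two conditions:

- the covariance matrices of $(\xi,\eta)$, $\epsilon_X$ and $\epsilon_Y$ have all eigenvalues in $[1/4,4]$;
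- the singular values of $\Sigma_{\xi\eta}$ are at least $1/4$.

These conditions exclude weak factors, weak associations and nearly singular errors. Let $\mathcal P(B,A)$ be the subclass with given loadings.

Define $n^*=n^*(G,B,A)$ to be the smallest $n\ge1$ for which some estimator, based on $n$ independent observations of $(X,Y)$, satisfies
$$
\sup_{\mathcal P(B,A)}E|\hat\rho_1-\rho_1|\le0.03 .
$$
The estimator may depend on $B$ and $A$. A lower bound on $n^*$ therefore applies even when the loadings are known.

For a symmetric matrix $W$, let $W^\circ$ be obtained by setting to zero its entries on the diagonal and on the edges of $G$. Then $\|W^\circ\|_F$ is the distance from $W$ to $\mathcal S(G)$. Define
$$
\kappa(G,B)=\sup_{0\ne W\in\mathcal V(B)}\frac{\|W\|_F}{\|W^\circ\|_F},
\qquad \kappa=\max\{\kappa(G,B),\kappa(G,A)\}. \tag{4.1}
$$
Thus $1/\kappa(G,B)$ is the sine of the smallest angle between the two spaces in (3.2).

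**Lemma 4.1.** *If $\kappa<\infty$, then*
$$
\kappa^2/d<n^*\le Cp^2\kappa^2 .
$$
*Knowledge of the loadings is not needed for the upper bound. There are estimators, depending only on the data, $G$ and $d$, such that throughout $\mathcal P$*
$$
E\max_i|\hat\rho_i-\rho_i|\le\frac{Cp\kappa}{\sqrt n},
\qquad
E\max_i|\hat{\tilde\rho}_i-\tilde\rho_i|\le\frac{Cp}{\sqrt n}. \tag{4.2}
$$

Loadings chosen close to the set where (3.2) fails make $\kappa$ large even when $d=1$. The question of interest is how large $\kappa$ is for typical loadings.

We say that the loadings are *Gaussian* if $B$ and $A$ are obtained by orthonormalizing the columns of two matrices, each with independent standard normal entries. The two matrices may be dependent, or equal. Each loading space is then uniformly distributed. Probabilities and expectations involving $n^*$ refer to this draw of the loadings.

## 5. An exponential lower bound

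Let $d\ge3$, $m\ge3$ and $L=\lfloor(d+1)/4\rfloor$. Start with two adjacent vertices $a_0$ and $b_0$. For $t=1,\dots,L$, add four vertices, each joined to two earlier ones:

| New vertex | Joined to |
|---|---|
| $u_t$ | $a_{t-1},\ b_{t-1}$ |
| $v_t$ | $a_{t-1},\ b_{t-1}$ |
| $a_t$ | $a_{t-1},\ u_t$ |
| $b_t$ | $b_{t-1},\ v_t$ |

We call these eight edges the $t$-th *link*. Add isolated vertices to bring the total to $d+3$. Finally, add $m-3$ vertices that are adjacent to all others. Call the resulting graph $G_{d,m}$. The graph $G_{d,3}$ has maximum degree at most five.

**Proposition 5.1.** *Let $d\ge3$ and $m\ge3$. The graph $G_{d,m}$ has treewidth at most $m$. With this error graph in both blocks, $\rho_1,\dots,\rho_d$ are identified whenever $B$ and $A$ are in general position. Nevertheless, for Gaussian loadings,*
$$
E\log n^*\ge(\log2-\tfrac12)\,d-\log d-1
\qquad\text{and}\qquad
P(n^*>1.2^{\,d})\ge1-Ce^{-cd}.
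$$

The proof constructs a change in $\Sigma_\xi$ that violates only one known zero, the one between $a_L$ and $b_L$, and violates it by an exponentially small amount. It rests on the following calculation for a single link.

**Lemma 5.1.** *Let $K$ be a $6\times3$ standard normal matrix with rows indexed by $a,b,u,v,a',b'$. Almost surely there is a symmetric matrix $W$ with $WK=0$ and $W_{a'b'}=1$ that is supported on the diagonal and the pairs*
$$
au,\ bu,\ av,\ bv,\ aa',\ ua',\ bb',\ vb',\ ab,\ a'b'.
$$
*Its entry $\gamma=W_{ab}$ satisfies*
$$
|\gamma|=\frac{|\det(k_a\times k_v,\ k_u\times k_b,\ k_{a'}\times k_{b'})|}
{|\det(k_a,k_b,k_v)|\;|\det(k_a,k_u,k_b)|}. \tag{5.1}
$$
*The variable $\log|\gamma|$ has mean $2\log2-1$, and its moment generating function is finite near zero.*

A link together with the pair $a'b'$ is a triangular prism. The numerator of (5.1) vanishes when the three rungs of the prism are concurrent, a classical condition for a prism to carry a stress (White and Whiteley, 1983). Splicing stresses along a shared pair is the 2-sum of rigidity theory (Berg and Jordán, 2003).

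The choice of link matters. If the gain were a ratio of equally many $3\times3$ minors of $K$, its logarithm would have mean zero. The prism determinant is not such a product, and this produces the drift.

## 6. Upper bounds

The next proposition shows that the treewidth, the condition $m\ge3$ and, for fixed $m$, the exponential order in Proposition 5.1 are all best possible.

**Proposition 6.1.** *Let the loadings be Gaussian and let $p=d+m$.*

*(a) If $G$ has treewidth less than $m$, or maximum degree less than $m$, then*
$$
E\log n^*\le C\log p\qquad\text{and}\qquad P(n^*\le p^C)\ge1-1/p .
$$

*(b) If $G$ has $e$ edges and is independent in dimension $m-1$, then*
$$
E\log n^*\le C(p+e)\log(2m)\le Cmp\log(2m).
$$

**Corollary 6.1.** *Let the loadings be Gaussian, and consider error graphs that are independent in dimension $m-1$.*

*(a) For fixed $m$ and $d\to\infty$, the largest value of $E\log n^*$ over these graphs is $O(\log d)$ if $m\le2$ and $\Theta(d)$ if $m\ge3$.*

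*(b) If the maximum degree is at most $\Delta$, then $E\log n^*\le C_\Delta(d+\log p)$ for every $m$, where $C_\Delta$ depends only on $\Delta$.*

## 7. Discussion

**PLS and SEM.** For univariate constructs, a single known zero per block carries us from the PLS target to the SEM target. For multivariate constructs an exponential gap can remain after identification has been secured. With $G_{d,3}$, (4.2) shows that $O(d^2)$ observations suffice to estimate all the $\tilde\rho_i$ to fixed accuracy, while $\rho_1$ typically needs more than $1.2^d$. The lower bound covers every estimator of $\rho_1$, including maximum likelihood and any bias correction of PLS.

**Is a rank check enough?** No. In our example (3.2) holds at every loading matrix in general position. The angle (4.1) is the more informative quantity. For given loadings it can be computed from one singular value decomposition.

**Which error patterns are safe?** Proposition 6.1(a) covers block-diagonal errors with blocks of size at most $m$, and serial errors with at most $m-1$ nonzero lags. It also shows that a small change of design can matter greatly. Add to each block in our example one indicator with Gaussian loadings and an error uncorrelated with the others. The treewidth is unchanged and $m$ increases by one, so the sample size becomes polynomial.

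**What is not settled?** The lower bound is informative only for large $d$, and we do not claim that its base is optimal. For dense graphs with $m$ growing, the exponents in Propositions 5.1 and 6.1(b) do not match. We also do not know whether some generically identifying graph requires an exponential sample size at every loading matrix.

## Appendix A. Treewidth

A *tree decomposition* of a graph is a tree whose nodes are sets of vertices, called *bags*. Every vertex and every edge must lie in some bag, and the bags containing a given vertex must form a subtree. The *treewidth* is the smallest possible size of the largest bag, minus one. After bags contained in adjacent bags have been merged, a decomposition of a graph on $p$ vertices has at most $p$ bags. Edgeless graphs have treewidth zero and forests have treewidth at most one.

## Appendix B. Proofs and supporting results

**Proof of Proposition 3.1.** (a) Suppose that a second parameter value, marked by primes, gives the same law. The column and row spaces of $\Sigma_{XY}$ are $\mathrm{span}(B)$ and $\mathrm{span}(A)$. After nonsingular transformations of the primed constructs, which preserve their canonical correlations, we may therefore assume that $B'=B$ and $A'=A$. Then (2.2) gives $\Sigma'_{\xi\eta}=\Sigma_{\xi\eta}$ and
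$$
B(\Sigma'_\xi-\Sigma_\xi)B^T=\Sigma_{X|\xi}-\Sigma'_{X|\xi}\in\mathcal S(G)\cap\mathcal V(B).
$$
The same holds for $Y$. If both intersections are trivial, the two covariance matrices of the constructs agree.

Conversely, suppose that $0\ne BMB^T\in\mathcal S(G)$. For small $t$, replace $\Sigma_\xi$ by $\Sigma_\xi+tM$ and $\Sigma_{X|\xi}$ by $\Sigma_{X|\xi}-tBMB^T$. This is an admissible parameter value with the same law, and
$$
\prod_i\rho_i^2=\frac{\det(\Sigma_{\xi\eta})^2}{\det(\Sigma_\xi+tM)\det(\Sigma_\eta)} .
$$
The product is not constant in $t$, because the nonzero symmetric matrix $\Sigma_\xi^{-1/2}M\Sigma_\xi^{-1/2}$ has a nonzero eigenvalue.

For the last assertion, the $\rho_i$ are distinct for almost every covariance matrix of the constructs. The derivative of $\rho_i^2$ at $t=0$ is then $-\rho_i^2w_i^T\Sigma_\xi^{-1/2}M\Sigma_\xi^{-1/2}w_i$, where $w_i$ is the $i$-th left singular vector of $\Sigma_\xi^{-1/2}\Sigma_{\xi\eta}\Sigma_\eta^{-1/2}$. Fix $\Sigma_\xi$ and $\Sigma_\eta$. Under Lebesgue measure on the admissible $\Sigma_{\xi\eta}$, the line through $w_i$ is uniformly distributed. The derivative is therefore nonzero almost everywhere.

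(b) By (2.3), condition (3.2) says that $F\mapsto FK$ is injective on $\mathcal S(G)$. The minors of this map are polynomials in $K$. Hence it is injective either for almost every $K$ or for none.

For almost every $K$ we can write $k_i=s_i(1,q_i)$ with $s_i\ne0$ and $q_i\in\mathbb R^{m-1}$. Put $\omega_{ij}=s_is_jF_{ij}$. Then $FK=0$ if and only if
$$
\sum_j\omega_{ij}=0\quad\text{and}\quad\sum_j\omega_{ij}q_j=0\qquad\text{for all }i.
$$
The first equation determines $\omega_{ii}$, and the second then becomes (3.1). So the kernel is isomorphic to the space of stresses. $\square$

**Proof of Corollary 3.1.** In general position, a nonzero vector in $\mathrm{span}(B)$ has at most $d-1$ zero entries, and so at least $m+1$ nonzero entries. Suppose that $0\ne W\in\mathcal S(G)\cap\mathcal V(B)$, and let $I$ index its nonzero rows. Each of these rows has at least $m$ nonzero off-diagonal entries. By symmetry they lie in columns indexed by $I$. The subgraph on $I$ thus has minimum degree at least $m$, which proves (a).

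This subgraph also has at least $\binom{m+1}2$ edges, which proves sufficiency in (c). For necessity, take a graph containing a clique on $m+1$ vertices. Some nonzero $w\in\mathrm{span}(B)$ vanishes at the other $d-1$ vertices, and $ww^T$ violates (3.2).

For (b), the space $\mathcal V(B)$ has dimension $d(d+1)/2$, and each zero imposes one linear equation. By (a), this number is attained by making $d+1$ of the errors mutually uncorrelated and leaving all other covariances free. $\square$

**Proof of Lemma 4.1.** *Lower bound.* We may assume that $\kappa=\kappa(G,B)$. Let $1\le n\le\kappa^2/d$. Choose $W=BMB^T$ attaining (4.1), scaled so that $\|M\|=1$ and $1$ is an eigenvalue of $M$. Then $\|W^\circ\|_F\le\sqrt d/\kappa\le1$.

For $j=0,1$, consider the model with $\Sigma_\eta=I$, $\Sigma_{\xi\eta}=I/2$, $\Sigma_{Y|\eta}=I$ and
$$
\Sigma_\xi=I-\tfrac j4M,\qquad \Sigma_{X|\xi}=I+\tfrac j4(W-W^\circ).
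$$
The covariance matrix of the constructs has eigenvalues in $[1/4,7/4]$. The matrix $\Sigma_{X|\xi}$ belongs to $\mathcal S(G)$ and has eigenvalues in $[1/2,3/2]$. So both models are in $\mathcal P(B,A)$. Their values of $\rho_1$ are $1/2$ and $1/\sqrt3$.

The two covariance matrices $\Sigma_0,\Sigma_1$ of $(X,Y)$ differ only by $-W^\circ/4$ in the $X$ block, and $\Sigma_0\succeq I$. The eigenvalues $\mu_i$ of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ therefore satisfy $\sum\mu_i^2\le d/(16\kappa^2)\le1/16$. The Kullback–Leibler divergence between the two laws of the sample is
$$
\frac n2\sum_i\{\mu_i-\log(1+\mu_i)\}\le\frac n2\sum_i\mu_i^2\le\frac1{32}.
$$
By Pinsker's inequality their total variation distance is at most $1/8$. For any estimator, integrate the triangle inequality against the smaller of the two densities. This shows that the two risks sum to at least $\frac78(1/\sqrt3-1/2)>0.06$. Hence $n^*>\kappa^2/d$.

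*Upper bound.* Let $\Sigma$ be the covariance matrix of $(X,Y)$ and let $S$ be the sample second moment matrix. The eigenvalues of $\Sigma$ lie in $[1/4,8]$, so
$$
E\|S-\Sigma\|_F^2=\{\mathrm{tr}(\Sigma^2)+(\mathrm{tr}\,\Sigma)^2\}/n\le Cp^2/n .
$$
Choose a model in the compact class $\mathcal P$ whose covariance matrix $\hat\Sigma$ is closest to $S$ in Frobenius norm, and mark its parameters by hats. Then $\tau=\|\hat\Sigma-\Sigma\|_F\le2\|S-\Sigma\|_F$, so $E\tau\le Cp/\sqrt n$.

Multiply $\hat\Sigma_{XY}-\Sigma_{XY}$ on the left by $I-BB^T$ and on the right by $\hat A\hat\Sigma_{\xi\eta}^{-1}$. This gives $\|(I-BB^T)\hat B\|_F\le4\tau$. Apply $1-\cos\theta\le\sin^2\theta$ to the principal angles between the two loading spaces. After an orthogonal transformation of the fitted construct, we obtain $\|\hat B-B\|_F\le4\sqrt2\,\tau$. The same applies to $\hat A$.

It now follows from (2.2) that $\|\hat\Sigma_{\xi\eta}-\Sigma_{\xi\eta}\|_F\le C\tau$ and
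$$
\|B(\hat\Sigma_\xi-\Sigma_\xi)B^T+\hat\Sigma_{X|\xi}-\Sigma_{X|\xi}\|_F\le C\tau .
$$
The difference of the error covariance matrices is in $\mathcal S(G)$. So (4.1) gives $\|\hat\Sigma_\xi-\Sigma_\xi\|_F\le C\kappa\tau$, and similarly for $\Sigma_\eta$.

Canonical correlations are Lipschitz functions of a covariance matrix with eigenvalues in $[1/4,8]$, with an absolute constant. Since $\kappa\ge1$, we obtain $\max_i|\hat\rho_i-\rho_i|\le C\kappa\tau$ and $\max_i|\hat{\tilde\rho}_i-\tilde\rho_i|\le C\tau$. This proves (4.2) and the upper bound on $n^*$. $\square$

**Proof of Lemma 5.1.** Almost surely every three rows of $K$ are linearly independent. The symmetric solutions of $WK=0$ form a space of dimension six, and only five pairs are excluded from the support. So a nonzero solution with the required support exists.

Every nonzero row of this solution has at least four nonzero entries. If $W_{a'b'}=0$, then rows $a'$ and $b'$ must vanish, then rows $u$ and $v$, and then rows $a$ and $b$. Hence $W_{a'b'}\ne0$, and we scale it to one.

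For each $i\in\{a,u,a'\}$, take the cross product of $k_i$ with the equation $\sum_jW_{ij}k_j=0$, and add the three results. Terms with both indices in $\{a,u,a'\}$ cancel, leaving
$$
\gamma\,k_a\times k_b+W_{av}\,k_a\times k_v+W_{ub}\,k_u\times k_b+k_{a'}\times k_{b'}=0 .
$$
Since $(k_a\times k_b)\times(k_a\times k_v)=\det(k_a,k_b,k_v)\,k_a$, we have
$$
\det(k_a\times k_b,\ k_a\times k_v,\ k_u\times k_b)=\det(k_a,k_b,k_v)\det(k_a,k_u,k_b).
$$
Cramer's rule now gives (5.1).

Let $\chi_j$ denote a chi variable with $j$ degrees of freedom, and put
$$
\ell_j=E\log\chi_j=\{\log2+\psi(j/2)\}/2,
$$
where $\psi$ is the digamma function. By Gram–Schmidt, the absolute determinant of a $3\times3$ standard normal matrix is distributed as a product $\chi_1\chi_2\chi_3$ of independent variables. Its logarithm has mean $\ell=\ell_1+\ell_2+\ell_3$.

The cross product of two independent standard normal vectors is rotation invariant, and its length is distributed as $\chi_3\chi_2$. It is therefore distributed as a standard normal vector multiplied by an independent $\chi_2$. The three cross products in the numerator of (5.1) use disjoint pairs of rows, so they are independent. The logarithm of the numerator thus has mean $3\ell_2+\ell$, and
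$$
E\log|\gamma|=(3\ell_2+\ell)-2\ell=2\ell_2-\ell_1-\ell_3=2\log2-1 .
$$
The last step uses $\psi(1/2)=\psi(1)-2\log2$ and $\psi(3/2)=\psi(1/2)+2$.

Each absolute determinant in (5.1) has finite moments of every order in $(-1,1)$. Hölder's inequality gives the assertion about the moment generating function. $\square$

**Proof of Proposition 5.1.** *Treewidth and identification.* For $m=3$, arrange the bags $\{a_{t-1},b_{t-1},a_t,b_t\}$ in a path. Attach to the $t$-th of them the bags $\{a_{t-1},b_{t-1},a_t,u_t\}$ and $\{a_{t-1},b_{t-1},b_t,v_t\}$, and give each isolated vertex its own bag. For $m>3$, add the $m-3$ extra vertices to every bag. The treewidth is thus at most $m$.

List the extra vertices first and the others in their order of construction. Each vertex then has at most $m-1$ earlier neighbors. Corollary 3.1(a) and Proposition 3.1(a) give identification in general position.

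*The case $m=3$.* The quantity $\kappa(G,B)$ depends only on $\mathrm{span}(B)$, whose orthogonal complement is uniformly distributed. We may therefore take $K$ to be a standard normal $(d+3)\times3$ matrix.

Apply Lemma 5.1 to the $t$-th link, with $(a,b,u,v,a',b')=(a_{t-1},b_{t-1},u_t,v_t,a_t,b_t)$, and extend the resulting matrix by zeros. This gives $W_t\in\mathcal V(B)$ with entry $\gamma_t$ at $a_{t-1}b_{t-1}$ and entry $1$ at $a_tb_t$. All its other nonzero entries are on the diagonal or on edges of $G$. Define
$$
s_L=1,\qquad s_{t-1}=-\gamma_ts_t,\qquad W=\sum_{t=1}^Ls_tW_t .
$$
For $0<t<L$, the entry of $W$ at $a_tb_t$ is $s_t+\gamma_{t+1}s_{t+1}=0$. The entry at $a_Lb_L$ is $1$, and the entry at the edge $a_0b_0$ is $\pm\prod_t\gamma_t$. Hence $\|W^\circ\|_F=\sqrt2$ and $\|W\|_F\ge\sqrt2\prod_t|\gamma_t|$, so that
$$
\kappa(G,B)\ge\prod_{t=1}^L|\gamma_t|. \tag{B.1}
$$

*The case $m>3$.* Let $\Gamma$ be the standard normal matrix that generates $B$. Let $\Gamma_0$ consist of its rows at the $d+3$ vertices of $G_{d,3}$. The preceding construction gives a matrix $\Gamma_0M\Gamma_0^T$, which is a principal submatrix of $\Gamma M\Gamma^T\in\mathcal V(B)$. Every nonadjacent pair of $G_{d,m}$ lies within this submatrix. So (B.1) continues to hold.

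*Conclusion.* By Lemma 4.1 and (B.1),
$$
\log n^*>2\sum_{t=1}^L\log|\gamma_t|-\log d .
$$
Since $L\ge(d-2)/4$, Lemma 5.1 gives the bound on $E\log n^*$.

Links whose indices differ by at least two share no vertex. The odd-numbered $|\gamma_t|$ are therefore independent and identically distributed, and so are the even-numbered ones. Since $\log2-1/2>0.193$ and $\log1.2<0.183$, Chernoff's bound for these two sums gives the probability statement. $\square$

Two supporting lemmas are needed for the upper bounds.

**Lemma B.1.** *Suppose that $G$ has a tree decomposition with at most $p$ bags, each of size at most $m$. For a bag $Q$, let $K_Q$ consist of the corresponding rows of $K$. If $K_QK_Q^T\succeq s^2I$ for every bag, where $s>0$, then*
$$
\|F\|_F\le6p^{3/2}\|K\|s^{-2}\|FK\|_F\qquad\text{for all }F\in\mathcal S(G).
$$

*Proof.* Assume that $\|F\|_F=1$. We construct a $p\times m$ matrix $V$ of controlled norm such that $VK^T+KV^T$ agrees with $F$ on every bag.

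For each bag put $V^Q=\frac12F_{QQ}(K_Q^+)^T$, where $+$ denotes the Moore–Penrose inverse. Then
$$
V^QK_Q^T+K_Q(V^Q)^T=F_{QQ},\qquad\|V^Q\|_F\le1/(2s). \tag{B.2}
$$

Root the tree. Let $Q$ have parent $Q'$, put $S=Q\cap Q'$, and let $D=V^{Q'}_S-V^Q_S$ be the difference of the rows indexed by $S$. By (B.2), $DK_S^T$ is skew-symmetric. Put $U=K_S^+D$ and $\Pi=K_S^+K_S$. Then $U\Pi=K_S^+DK_S^T(K_S^+)^T$ is skew-symmetric, and hence so is
$$
\Omega_Q=U\Pi+U(I-\Pi)-(I-\Pi)U^T=U-(I-\Pi)U^T .
$$
Moreover, $K_S\Omega_Q=D$ and $\|\Omega_Q\|_F\le2/s^2$. If $S$ is empty, or $Q$ is the root, set $\Omega_Q=0$.

Let $\bar\Omega_Q$ be the sum of these matrices along the path from the root to $Q$. Replace $V^Q$ by $V^Q+K_Q\bar\Omega_Q$. The equation in (B.2) is preserved because $\bar\Omega_Q$ is skew-symmetric. The new matrices of adjacent bags agree on their common rows. Since the bags containing a vertex form a subtree, they define a single matrix $V$.

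Each row of $V$ has norm at most $1/(2s)+2p\|K\|/s^2\le3p\|K\|/s^2$. Every entry in the support of $F$ lies in a bag, so
$$
1=\mathrm{tr}\{F(VK^T+KV^T)\}=2\,\mathrm{tr}(V^TFK)\le6p^{3/2}\|K\|s^{-2}\|FK\|_F. \qquad\square
$$

**Lemma B.2.** *Let $f$ be a nonzero polynomial with integer coefficients and degree at most $N$, evaluated at independent standard normal variables. Then $E\log|f|\ge-N$.*

*Proof.* Let $Z$ be standard normal and let $z\in\mathbb C$. We have $|Z-z|\ge|Z-\mathrm{Re}\,z|$, and the latter is stochastically at least $|Z|$. Hence $E\log|Z-z|\ge\ell_1>-1$.

Let $f$ have degree $j$ in its first variable, with leading coefficient $f_j$. Condition on the other variables and factor over $\mathbb C$. This gives $E\log|f|\ge E\log|f_j|-j$. The polynomial $f_j$ is nonzero, has integer coefficients, and has degree at most $N-j$. Induction on the number of variables ends at a nonzero integer and proves the claim. $\square$

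**Proof of Proposition 6.1.** Take $K$ to be a standard normal $p\times m$ matrix. The smallest angle between two spaces is symmetric in the spaces. Also, (2.3) gives $\|FK\|_F\le\|K\|\,\mathrm{dist}\{F,\mathcal V(B)\}$. Therefore
$$
\kappa(G,B)=\sup_{0\ne F\in\mathcal S(G)}\frac{\|F\|_F}{\mathrm{dist}\{F,\mathcal V(B)\}}
\le\|K\|\sup_{0\ne F\in\mathcal S(G)}\frac{\|F\|_F}{\|FK\|_F}. \tag{B.3}
$$

(a) If the treewidth is less than $m$, let $Q$ range over the bags of a decomposition as in Lemma B.1. If the maximum degree is less than $m$, let $Q$ range over the sets consisting of a vertex and its neighbors. In either case there are at most $p$ sets, each of size at most $m$. Let $s^2$ be the least eigenvalue of any $K_QK_Q^T$.

In the second case $\|FK\|_F\ge s\|F\|_F$, as is seen row by row. Together with Lemma B.1 and (B.3), this shows that in both cases
$$
\kappa(G,B)\le6p^{3/2}\|K\|^2s^{-2}.
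$$

Let $h_{iQ}$ be the distance from $k_i$ to the span of the other rows in $Q$. It is a chi variable with at least one degree of freedom, so $Eh_{iQ}^{-1/2}\le C$. Since $\mathrm{tr}\{(K_QK_Q^T)^{-1}\}=\sum_{i\in Q}h_{iQ}^{-2}$, we have
$$
Es^{-1/2}\le\sum_Q\sum_{i\in Q}Eh_{iQ}^{-1/2}\le Cp^2 .
$$
Also $E\|K\|^2\le p^2$. The Cauchy–Schwarz inequality gives $E\kappa(G,B)^{1/8}\le Cp^2$, and the same holds for $A$. By Lemma 4.1, $E(n^*)^{1/16}\le Cp^3$. Jensen's and Markov's inequalities give the two assertions.

(b) Use the $N=p+e$ free entries of $F$ as coordinates, and let $T$ be the $mp\times N$ matrix of the map $F\mapsto FK$. By the proof of Proposition 3.1(b), $T$ has rank $N$ almost surely. In particular $N\le mp$.

Every entry of $T$ is zero or an entry of $K$. So some fixed $N\times N$ submatrix $T_0$ has a determinant that is a nonzero integer polynomial of degree $N$. Moreover, $E\|T\|_F^2=m(p+2e)\le2mN$.

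Apply the arithmetic–geometric mean inequality to the $N-1$ largest squared singular values of $T_0$. The smallest singular value of $T$ then satisfies
$$
\sigma_{\min}(T)\ge\sigma_{\min}(T_0)\ge|\det T_0|\left(\frac{\|T\|_F^2}{N-1}\right)^{-(N-1)/2}.
$$
Lemma B.2 and Jensen's inequality give
$$
E\log\{1/\sigma_{\min}(T)\}\le N+(N/2)\log(4m).
$$
By (B.3), $\kappa(G,B)\le\sqrt2\,\|K\|/\sigma_{\min}(T)$, so $E\log\kappa(G,B)\le CN\log(2m)$. The same holds for $A$, and $\log\kappa\le\log\kappa(G,B)+\log\kappa(G,A)$. Lemma 4.1 completes the proof. $\square$

**Proof of Corollary 6.1.** (a) An independent graph is edgeless when $m=1$ and is a forest when $m=2$. In both cases its treewidth is less than $m$, and Proposition 6.1(a) applies. For $m\ge3$, the graph $G_{d,m}$ is independent by Propositions 5.1 and 3.1. The two bounds then follow from Propositions 5.1 and 6.1(b).

(b) If $m>\Delta$, use Proposition 6.1(a). Otherwise $m\le\Delta$ and $p\le d+\Delta$, and Proposition 6.1(b) applies. $\square$
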